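\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Many-Particle Risk-Sensitive Schr\"odinger Bridge on a Torus Has an Exact Tree Dual}
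\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Risk sensitivity destroys the Kullback--Leibler (KL) projection behind the
Schr\"odinger bridge. This letter finds what replaces it in the many-particle
limit. We steer $n$ diffusions on a torus from $\mu_0^{\otimes n}$ exactly to
$\mu_1^{\otimes n}$, and minimise the entropic risk of their total cost over
joint, history-dependent, randomised controls. Drift and potential are smooth,
$\mu_0$ is arbitrary, and $\mu_1$ has a smooth positive density. For every risk
parameter $\theta>0$, the optimal risk per particle converges to a supremum over
finite trees. Each edge is a one-particle problem with a free endpoint, solved
by a linear equation. For $\theta<1$ the best value on a given tree is a
sup--inf of weighted classical bridge values and KL terms. In that range a
single edge is optimised by a contractive Sinkhorn-type iteration, and for some
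data branching is unavoidable. As $\theta\downarrow0$ the limit equals
$J_0+\frac\theta2(\sigma_0-\sigma_1)^2+o(\theta)$, where $J_0$ is the classical
value and $\sigma_0,\sigma_1$ are two standard deviations under the classical
bridge.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The classical Schr\"odinger bridge is a KL projection~\cite{leonard}. Dually,
its value is the best lower bound obtainable from problems with a terminal cost
and no terminal constraint, and the Cole--Hopf transform makes those problems
linear. Behjoo~\cite{behjoo} replaced the mean cost by the entropic risk
$\frac1\theta\log\EE e^{\theta\,\mathrm{cost}}$ and distinguished two values.
The \emph{fixed-point value} puts the terminal multiplier inside the exponential
and keeps Cole--Hopf, but is not the constrained optimum. The \emph{hard value}
is the constrained optimum, but its multiplier acts outside the exponential.
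According to~\cite{behjoo}, neither is a KL projection onto a fixed regular
reference (the second for small $\theta$). Duality for the hard value is listed
there as an open problem.

We solve this problem in the many-particle limit, for smooth data on a torus and
a smooth positive target density. There are $n$ particles. They must arrive as
an exact i.i.d.\ sample of $\mu_1$, and the risk is charged on their total cost.
This is the hard problem in dimension $nd$ with product data, where we admit all
nonanticipative controls and not only Markov ones. At $\theta=0$ it splits into
$n$ classical bridges. For $\theta>0$ coordination can lower the risk, although
the outputs stay independent.

The problems that Cole--Hopf solves turn out to determine the limit exactly.
They must be used at risk parameters other than $\theta$, including negative
ones, and the parameter must be allowed to split as time advances. The two signs
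reflect two obligations in the hard constraint. The controller must not produce
any rare configuration too often, and it must produce each one often enough.

\paragraph*{Contributions}
In the setting just described we prove:
(i) an exact formula, for every $\theta>0$, for the limiting risk per particle as
a supremum over trees, with a KL form for $\theta<1$
(Sections~\ref{sec:dual} and~\ref{sec:proof});
(ii) a closed form for its first-order term in $\theta$
(Section~\ref{sec:small}); and
(iii) for $\theta<1$, a contractive fixed-kernel iteration for one-edge trees,
and an example in which such trees do not suffice (Section~\ref{sec:edge}).
For fixed $n$, or for Markov controls, the formula is proved only as a lower
bound.

\paragraph*{Related work}
Exponential criteria with a free terminal law are
classical~\cite{jacobson,whittle}; see~\cite{atar,kataoka} for their link with
R\'enyi divergences. For Gaussian marginals, \cite{cherian} solves a coupled
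Riccati system for a linear feedback near $\theta=0$. The closest asymptotic
result is static. Yu~\cite{yu} finds the best tail exponent of the cost over
couplings of two product measures. His answer also has two sides, and we borrow
his use of Strassen's theorem on empirical measures. No causality constraint is
present there, and no tree arises. The addition of risk tolerances is standard in
risk sharing~\cite{barrieu}. Alternating backward evolution with convexification
comes from games with incomplete information~\cite{cardaliaguet}, and our
fallback control is an approachability strategy in the sense
of~\cite{blackwell}. Bridges on a prescribed tree are studied in~\cite{haasler}.
Here the tree is a dual variable, somewhat as in the Parisi
formula~\cite{talagrand}.

\section{Preliminaries: hard and soft values}
\label{sec:prelim}

Let $\TT=\RR^d/\mathbb Z^d$, and let $\cM$ be the compact space of probability
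measures on $\TT$ with the Wasserstein metric $W_2$. \emph{Throughout, $f$ and
$V\ge0$ are smooth on $[0,1]\times\TT$, $\mu_0\in\cM$ is arbitrary, and $\mu_1$
has a smooth positive density.} We write $\langle g,\mu\rangle=\int g\,d\mu$.
For $x\in\TT^n$, put $g^\oplus(x)=\sum_ig(x^i)$ and
$L(x)=\frac1n\sum_i\delta_{x^i}$. Norms and distances in dimension $nd$ are
Euclidean.

The particles and their accumulated cost are
\begin{align}
dX^i_t&=\bigl(f_t(X^i_t)+u^i_t\bigr)dt+dW^i_t,\qquad X_0\sim\mu_0^{\otimes n},\\
K_t&=\int_0^t\Bigl(\tfrac12|u_{t'}|^2+V^\oplus_{t'}(X_{t'})\Bigr)dt'.
\end{align}
A control is any progressively measurable $u$ with $K_1<\infty$ almost surely,
on any filtered space on which $W$ is a Brownian motion. It may therefore use
the joint history and independent randomness.

It is convenient to index the entropic risk by the \emph{tolerance} $r$:
\[
R_r(Z):=r\log\EE e^{Z/r}\quad(r\ne0),\qquad R_0(Z):=\operatorname{ess\,sup}Z .
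\]
We write $R^\mu_r(g)$ when the expectation is over $\mu$. For $a>0$ we have
$R_{ar}(aZ)=aR_r(Z)$. H\"older's inequality and its reverse form give
\begin{equation}
\label{eq:holder}
\begin{gathered}
R_{r+r'}(Z+Z')\le R_r(Z)+R_{r'}(Z')\\
\text{if } r'\ge0 \text{ and } r(r+r')>0 .
\end{gathered}
\end{equation}
(With $r<0$ we use this only for variables bounded below.) The \emph{hard value}
is
\begin{equation}
\label{eq:hard}
\cJ^n_\theta:=\inf\bigl\{R_{1/\theta}(K_1):X_1\sim\mu_1^{\otimes n}\bigr\}.
\end{equation}

For $s\in\RR$ and smooth $\lambda$, the one-particle \emph{soft value}
$S_t=\sS^s_{t,t'}\lambda$ solves
\begin{equation}
\label{eq:hjb}
-\partial_tS=V+f\cdot\nabla S+\tfrac12\Delta S-\tfrac{1-s}2|\nabla S|^2,
\quad S_{t'}=\lambda .
\end{equation}
This equation is linear in $e^{-(1-s)S}$ if $s\ne1$, and in $S$ if $s=1$. Its
solution is smooth, depends smoothly on $(s,\lambda)$, is monotone in $\lambda$,
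and commutes with adding constants. Under any control, It\^o's formula gives
\begin{equation}
\label{eq:ito}
\begin{split}
d\bigl(K_t+S_t^\oplus(X_t)\bigr)
&=\nabla S^\oplus\cdot dW-\tfrac s2|\nabla S^\oplus|^2dt\\
&\quad+\tfrac12|u+\nabla S^\oplus|^2dt .
\end{split}
\end{equation}
Hence $R_{1/s}(K_t+S^\oplus_t(X_t))$ is nondecreasing in $t$ for $s$ of either
sign, and constant if $u=-\nabla S^\oplus$.

The classical Schr\"odinger system has a smooth positive kernel on a compact
space. So there is a smooth $\lambda_0$ for which the feedback
$-\nabla\sS^0_{t,1}\lambda_0$ steers $\mu_0$ to $\mu_1$~\cite{leonard}. This is
the classical bridge, and its mean cost is $J_0$. Its cost is bounded, so
$\cJ^n_\theta<\infty$. Running two groups of particles independently shows that
$\cJ^n_\theta$ is subadditive in $n$. The object of this letter is
\[
\bar\cJ_\theta:=\lim_{n\to\infty}\cJ^n_\theta/n .
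\]

\section{The tree dual}
\label{sec:dual}

\subsection{Certificates and the main theorem}

\begin{definition}[Certificates]
\label{def:cert}
Consider pairs $(r,\lambda)$ with $r\in(-\infty,0)\cup[1/\theta,\infty)$ and
$\lambda\in C^\infty(\TT)$. \emph{Certificates} are the pairs obtained by
finitely many uses of three rules.
\begin{itemize}
\item[(L)] \emph{Leaf.} If $R^{\mu_1}_{r-1/\theta}(\lambda)\le0$, then
$(r,\lambda)$ is a certificate at time $1$.
\item[(E)] \emph{Edge.} If $(r,\lambda)$ is a certificate at time $t'$, then
$(r,\sS^{1/r}_{t,t'}\lambda)$ is one at time $t\le t'$.
\item[(B)] \emph{Branch.} If $(r,\lambda)$ and $(r',\lambda')$ are certificates
at time $t$ and $r'>0$, then so is each convex combination of them whose first
entry has the sign of $r$.
\end{itemize}
The \emph{dual value} is
\[
\cD_\theta:=\sup\bigl\{R^{\mu_0}_r(\lambda):(r,\lambda)
\text{ a certificate at time }0\bigr\}.
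\]
\end{definition}

The definition involves a single particle and no terminal constraint.

\begin{theorem}[Exact duality]
\label{thm:main}
Under the assumptions of Section~\ref{sec:prelim}, for every $\theta>0$,
\[
\cJ^n_\theta\ge n\cD_\theta\ \text{ for all }n,
\qquad\text{and}\qquad \bar\cJ_\theta=\cD_\theta .
\]
\end{theorem}

\subsection{The KL form}

The derivation of a certificate at time $0$ is a labelled tree $T$, with root $o$
at time $0$ and leaves $\ell$ at time $1$. An edge $e$ from $e^-$ to $e^+$ has a
time interval, possibly of length zero, and a tolerance $r_e$. It also has a
weight $a_e>0$, the product of the convex coefficients between the root and $e$.
Both $a_e$ and $a_er_e$ are conserved at branch points. The edges with $r_e<0$,
if there are any, form one path from the root to a leaf.

Give the root and the leaves the labels of their edges, and put $c_o=-r_o$ and
$c_\ell=a_\ell(r_\ell-1/\theta)$. Exactly one of these coefficients is negative;
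call its vertex $\star$. For $\theta<1$ define
\[
\cB_e(\nu,\nu'):=\inf_Q\Bigl\{\frac{\KL(Q\|P^0_\nu)}{1-1/r_e}
+\EE^Q\!\int V\,dt\Bigr\}.
\]
Here $Q$ ranges over path laws on the interval of $e$ with end marginals
$\nu,\nu'$, and $P^0_\nu$ is the uncontrolled diffusion started from $\nu$. Thus
$\cB_e$ is a multiple of a classical bridge value. It is jointly convex and lower
semicontinuous. For laws $\nu_v\in\cM$ on the vertices, let
\[
\begin{split}
F_T:=\sum_ea_e\cB_e(\nu_{e^-},\nu_{e^+})&+c_o\KL(\nu_o\|\mu_0)\\
&+\sum_\ell c_\ell\KL(\nu_\ell\|\mu_1),
\end{split}
\]
with $0\cdot\infty=0$.

\begin{corollary}[KL projections on trees]
\label{cor:kl}
For $\theta\in(0,1)$,
\[
\bar\cJ_\theta=\sup_T\ \sup_{\nu_\star}\ \inf_{(\nu_v)_{v\ne\star}}F_T,
\]
where $\nu_\star$ ranges over the laws whose KL term is finite. The inner problem
is convex.
\end{corollary}

\begin{proof}
Fix $T$. By monotonicity we may take the leaf potentials in the form
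$\lambda_\ell-R^{\mu_1}_{r_\ell-1/\theta}(\lambda_\ell)$, with $\lambda_\ell$
free. Since $1/r_e<1$, Cole--Hopf and the Gibbs variational principle give, on
each edge,
\[
\langle\sS^{1/r_e}\lambda,\nu\rangle
=\min_{\nu'}\{\cB_e(\nu,\nu')+\langle\lambda,\nu'\rangle\}.
\]
Also, $R_r^\mu(\lambda)$ is the maximum (if $r>0$) or minimum (if $r<0$) over
$\nu$ of $\langle\lambda,\nu\rangle-r\KL(\nu\|\mu)$.

If $r_o>0$, the value of the certificate is therefore the supremum over $\nu_o$
of the minimum over the other $\nu_v$ of
\[
\begin{split}
\sum_ea_e\cB_e&+c_o\KL(\nu_o\|\mu_0)\\
&+\sum_\ell a_\ell\bigl(\langle\lambda_\ell,\nu_\ell\rangle
-R^{\mu_1}_{r_\ell-1/\theta}(\lambda_\ell)\bigr).
\end{split}
\]
This is concave in the $\lambda_\ell$. It is convex and lower semicontinuous in
the minimised laws, which range over a compact set. The minimax
theorem~\cite{fan} moves the supremum over $\lambda_\ell$ inside, where it
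produces $c_\ell\KL(\nu_\ell\|\mu_1)$.

If $r_o<0$, then $\nu_o$ is minimised too. We first write
$-a_\star R^{\mu_1}_{r_\star-1/\theta}(\lambda_\star)$ as
$\sup_\nu\{c_\star\KL(\nu\|\mu_1)-a_\star\langle\lambda_\star,\nu\rangle\}$ and
fix $\nu$. The same exchange applies, and the supremum over $\lambda_\star$
forces $\nu_\star=\nu$. Now use Theorem~\ref{thm:main}.
\end{proof}

\section{The tree dual has no gap}
\label{sec:proof}

We prove Theorem~\ref{thm:main} in three stages. Every certificate is a lower
bound (Lemma~\ref{lem:lower}). At risk $\cD_\theta$ per particle, up to a small
error, a control can reproduce the large deviations of an i.i.d.\ sample of
$\mu_1$ (Proposition~\ref{prop:approx}). Such a control can be corrected cheaply
to have exactly the law $\mu_1^{\otimes n}$ (Section~\ref{sec:round}).

\subsection{Certificates are lower bounds}

\begin{lemma}[Weak duality]
\label{lem:lower}
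If $X_1\sim\mu_1^{\otimes n}$ and $(r,\lambda)$ is a certificate at time $t$,
then $R_r(K_t+\lambda^\oplus(X_t))\le R_{1/\theta}(K_1)$.
\end{lemma}

\begin{proof}
For a leaf, \eqref{eq:holder} bounds the left side by
$nR^{\mu_1}_{r-1/\theta}(\lambda)+R_{1/\theta}(K_1)$. Rule (E) preserves the
inequality by \eqref{eq:ito}. Rule (B) preserves it by homogeneity and
\eqref{eq:holder}.
\end{proof}

Taking $t=0$ gives $\cJ^n_\theta\ge n\cD_\theta$. In particular
$\cD:=\cD_\theta$ is finite. The leaf $(1/\theta,0)$ shows that $\cD\ge0$.

\subsection{Three ingredients}

\begin{lemma}[Regularity uniform in the tree]
\label{lem:reg}
Consider derivations in which $|1/r|\le\bar s$ everywhere and the leaf potentials
lie in a set bounded in every $C^k$. Then all their potentials are bounded in
every $C^k$, uniformly in the derivation and the time.
\end{lemma}

\begin{proof}
Along an edge, differentiating \eqref{eq:hjb} and using the maximum principle
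gives
$1+\|\nabla S_t\|_\infty\le e^{c(t'-t)}(1+\|\nabla S_{t'}\|_\infty)$, with $c$
depending only on $f,V$. Convex combinations preserve this bound, so gradients
are uniformly bounded.

Let $H_t$ be the heat semigroup, and let
$G_e=V+f\cdot\nabla S-\frac{1-1/r_e}2|\nabla S|^2$ on the edge $e$. Duhamel's
formula expresses a potential at time $t$ as
\[
\sum_\ell w_\ell H_{1-t}\lambda_\ell
+\int_t^1\sum_{e\ni t'}w_eH_{t'-t}G_e(t')\,dt',
\]
where each sum is a convex combination. This bounds the potential itself.

Let $N_k(t)$ be the largest $C^k$ norm at time $t$ in the given tree. Suppose
that $k\ge2$ and that $N_{k-1}$ is uniformly bounded. Derivatives of order $k$
enter $\nabla^{k-1}G_e$ linearly, so $\|G_e\|_{C^{k-1}}\le C(1+N_k)$. Hence
\[
N_k(t)\le C+C\int_t^1(t'-t)^{-1/2}N_k(t')\,dt'.
\]
Iterating once and applying Gr\"onwall's lemma bounds $N_k$.
\end{proof}

Fix $k>d/2+3$, and let $\sH$ be the product of $\RR$ and the Sobolev space
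$H^k(\TT)$. The \emph{macroscopic state} is
\[
Z_t:=\bigl(K_t/n-\cD,\ L(X_t)\bigr)\in\sH^*,
\]
with the pairing
$\langle(a,g),Z_t\rangle=a(K_t/n-\cD)+\langle g,L(X_t)\rangle$.

\begin{lemma}[Short increments]
\label{lem:inc}
Suppose that on $[t,t+h]$ each $u^i$ and the drift of each particle are bounded
by a constant. There is $C$, depending only on that constant and the data, such
that for $h\le1/C$ and all $n$,
\[
\EE\bigl[e^{n\|Z_{t+h}-Z_t\|^2/\sqrt h}\,\big|\,\cF_t\bigr]\le2e^{Cnh^{3/2}}.
\]
\end{lemma}

\begin{proof}
The map $x\mapsto\delta_x\in H^{-k}$ is $C^2$. So for $y\le h$, the increment
$Z_{t+y}-Z_t$ is a term of norm at most $Ch$ plus a martingale $N_y$. The
quadratic variation of $N$ grows at rate at most $\sigma^2=C/n$. By It\^o's
formula,
\[
(1+y/h)^{-1/2}\exp\Bigl(\frac{\|N_y\|^2}{2\sigma^2(h+y)}\Bigr)
\]
is a supermartingale. Take $y=h$, and note that
$2n/\sqrt h\le1/(4\sigma^2h)$ for small $h$.
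\end{proof}

Write $I=\KL(\cdot\|\mu_1)$. For $B\subset\cM$, let $I(B)=\inf_BI$, and let
$B^\eps$ be the open $\eps$-neighbourhood of $B$. Convolution with the uniform
law on a small cube shows that
\begin{equation}
\label{eq:logeps}
I(B^\eps)\le C\log(1/\eps)\qquad(B\ne\emptyset,\ \eps<\tfrac12).
\end{equation}

\begin{definition}[Matched configurations]
A random $X\in\TT^n$ is \emph{$(\eps,\eta)$-matched} if, for all Borel $B$,
\begin{align*}
\PP(L(X)\in B)&\le e^{-n(I(B^\eps)-\eta)},\\
\PP(L(X)\in B^\eps)&\ge e^{-n(I(B)+\eta)}.
\end{align*}
\end{definition}

\begin{lemma}[A finite test]
\label{lem:test}
Given $\eps,\eta>0$, there are finitely many smooth $\gamma_i$ with $\gamma_1=0$
and $\langle e^{\gamma_i},\mu_1\rangle=1$, and a finite set
$\cN\subset\{I<\infty\}$, with the following property. Put
$\Gamma(\nu)=\max_i\langle\gamma_i,\nu\rangle$. If
$\EE e^{n\Gamma(L(X))}\le e^{n\eta'}$ and
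\[
\PP\bigl(W_2(L(X),\nu)<\eps/2\bigr)\ge e^{-n(I(\nu)+\eta')}\qquad(\nu\in\cN),
\]
then $X$ is $(\eps,\eta+\eta')$-matched.
\end{lemma}

\begin{proof}
The function $\nu\mapsto I(\{\nu\}^\eps)$ is finite and upper semicontinuous. It
is at most $I(\nu)$, which is the supremum of $\langle\gamma,\nu\rangle$ over
smooth $\gamma$ with $\langle e^\gamma,\mu_1\rangle=1$. By compactness, finitely
many such $\gamma_i$ give $\Gamma(\nu)\ge I(\{\nu\}^\eps)-\eta$ for all $\nu$.
Markov's inequality then yields the upper bound.

For the lower bound, cover $\cM$ by finitely many closed sets of diameter below
$\eps/2$. Let $\cN$ contain a minimiser of $I$ from each set on which $I$ is not
identically infinite.
\end{proof}

By this test and Sanov's lower bound, a sample of $\mu_1^{\otimes n}$ is
$(\eps,\eta)$-matched for all large $n$, whatever $\eps,\eta>0$.

\subsection{The dual value pays for approximate matching}

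\begin{proposition}[Approximate matching]
\label{prop:approx}
Let $\eps,\eta>0$. For all large $n$ there is a control for which $X_1$ is
$(\eps,\eta)$-matched and $\EE e^{\theta K_1}\le e^{n(\theta\cD+\eta)}$.
\end{proposition}

\begin{proof}
We assume $\eta<1/2$ and prove the claim with $8\eta$ in place of $\eta$. Take
$\gamma_i,\Gamma,\cN$ from Lemma~\ref{lem:test}. By compactness of $\cM$, there is
a convex hull $\Phi\ni0$ of finitely many smooth functions such that
\begin{equation}
\label{eq:Phi}
\max_{\phi\in\Phi}\langle\phi,\nu'-\nu\rangle\ge I(\nu)+1
\end{equation}
whenever $\nu\in\cN$ and $W_2(\nu',\nu)\ge\eps/4$. Fix $\delta\in(0,\frac14)$ so
small that $\delta(\theta\cD+\max_i\|\gamma_i\|_\infty)\le\eta$ and
\begin{equation}
\label{eq:delta}
\frac{I(\nu)+2\eta}{1-2\delta}\le I(\nu)+3\eta\qquad(\nu\in\cN).
\end{equation}
Let $h=1/m$, $t_j=jh$ and $Z_j=Z_{t_j}$. The constants $C$ and $M$ below may
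depend on $\eps,\eta,\delta$, but not on $h$, $j$ or $n$.

Call a triple $(a,b,g)$ with $a>0$ \emph{valid} at time $t$ if $(b/a,g/a)$ is a
certificate at $t$, or a $C^\infty$ limit of certificates with $b\ne0$. By
continuity, rules (E) and (B) hold for valid triples. Rule (B) says that we may
add a valid triple with positive middle entry to $(a,b,g)$, provided the sign of
$b$ is kept. At time $0$, validity implies
\begin{equation}
\label{eq:root}
R_b^{\mu_0}(g)\le a\cD .
\end{equation}

\emph{Step 1: positive trees.}
Let $\cA_m\subset\sH$ be the convex hull of $(\theta,0)$ and the points
$(\delta\theta,(1-\delta)\gamma_i)$. Define
\[
T_j(a,g):=\bigl(a,\ a\,\sS^a_{t_j,t_{j+1}}(g/a)\bigr),
\]
and let $\cA_j$ be the closed convex hull of $T_j\cA_{j+1}$. The generators of
$\cA_m$ satisfy $R^{\mu_1}_{1-a/\theta}(g)\le0$, and by \eqref{eq:holder} so does
all of $\cA_m$. By backward induction, $(a,1,g)$ is valid at $t_j$ for every
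$(a,g)\in\cA_j$, and $\delta\theta\le a\le\theta$. By Lemma~\ref{lem:reg}, the
sets $\cA_j$ are compact and uniformly bounded in every $C^k$. By \eqref{eq:hjb},
$\|T_jA-A\|\le Ch$ for $A\in\cA_{j+1}$.

Put $U_j(z)=\max_{A\in\cA_j}\langle A,z\rangle$. For $x\ge0$ and $\rho\in\cM$,
the choice of $\delta$ gives
\begin{equation}
\label{eq:Um}
U_m(x-\cD,\rho)\ge\max\{\theta(x-\cD),\ \Gamma(\rho)-\eta\}\ge-\eta .
\end{equation}
By \eqref{eq:root}, $\EE e^{n\langle A,Z_0\rangle}\le1$ for each $A\in\cA_0$.
Since $Z_0$ is bounded, a finite net of $\cA_0$ gives, for large $n$,
\begin{equation}
\label{eq:U0}
\EE e^{nU_0(Z_0)}\le e^{n\eta}.
\end{equation}

\emph{Step 2: a route to each rare target.}
Fix $\nu\in\cN$. A \emph{plan} consists of a positive continuous density $w$ with
respect to $\mu_0$, and two feedbacks $u,v$ bounded by a constant $M$ specified
below. Here $u$ is the control, while $w$ and $v$ describe a fluctuation of the
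initial state and of the noise. Run one particle from $w\mu_0$ with drift
$f+u+v$. Let $\rho_j$ be its law at $t_j$, and set
\begin{align*}
z_j&=\Bigl(\EE\int_0^{t_j}\bigl(\tfrac12|u|^2+V\bigr)dt-\cD,\ \rho_j\Bigr),\\
e_j&=\KL(w\mu_0\|\mu_0)+\tfrac12\EE\int_0^{t_j}|v|^2dt .
\end{align*}
A \emph{mixed plan} is a finite convex combination of plans, with $(z_j,e_j)$
averaged accordingly. For a mixed plan let
\[
\ell^*:=\max\Bigl\{0,\ \max_{0\le j\le m}\bigl(U_j(z_j)-e_j\bigr)\Bigr\}.
\]
We claim that some mixed plan satisfies
\begin{equation}
\label{eq:plan}
W_2(\rho_m,\nu)<\eps/4,\qquad e_m+\ell^*\le I(\nu)+3\eta .
\end{equation}

Let $y$ consist of a probability vector $(p_{-1},p_0,\dots,p_m)$ with
$p_{-1},p_m\ge\delta$, points $A_j=(a_j,g_j)\in p_j\cA_j$ for $0\le j\le m$, and
$\phi\in\Phi$. These $y$ form a compact convex set. The function
\[
\cL=e_m+\sum_{j=0}^m\bigl(\langle A_j,z_j\rangle-p_je_j\bigr)
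+\langle\phi,\rho_m-\nu\rangle-I(\nu)
\]
is affine in the mixed plan, and affine and continuous in $y$. For each $y$ we
construct a plan with $\cL\le0$.

For $-1\le j<m$ put
\[
\alpha_j=\sum_{l>j}a_l\in[\delta^2\theta,\theta],\qquad
\beta_j=\sum_{l\le j}p_l\in[\delta,1].
\]
On $(t_j,t_{j+1})$, $\cL$ charges the running cost
$\alpha_j(\frac12|u|^2+V)+\frac12\beta_j|v|^2$. It charges the initial entropy
with weight $\beta_{-1}$. Let $\hat\phi=\phi-\langle\phi,\nu\rangle-I(\nu)$. The
Gibbs principle gives $R^{\mu_1}_{-1}(\hat\phi)\le0$, and Step~1 gives
$R^{\mu_1}_{p_m-a_m/\theta}(g_m)\le0$. By \eqref{eq:holder} and rule (L), the
triple
\[
(a_m,\ p_m-1,\ g_m+\hat\phi)=(\alpha_{m-1},-\beta_{m-1},g_m+\hat\phi)
\]
is valid at time $1$.

Now proceed backwards for $j=m-1,\dots,0$. Apply (E) on $[t_j,t_{j+1}]$, where
the risk parameter is $s_j=-\alpha_j/\beta_j$. Then add $(a_j,p_j,g_j)$ by (B).
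The middle entry becomes $-\beta_{j-1}$, so it stays negative. We reach a valid
triple $(\alpha_{-1},-\beta_{-1},G)$ at time $0$.

Let $S$ be the soft value along this negative path, and choose
\[
u=-\nabla S,\qquad v=s_j\nabla S,\qquad w\propto e^{-G/\beta_{-1}}.
\]
Lemma~\ref{lem:reg} bounds $u$ and $v$ by a constant $M$ independent of $y$ and
$h$. Since $\beta_js_j^2=-\alpha_js_j$, the running cost equals
$\alpha_j(V+\frac{1-s_j}2|\nabla S|^2)$. By \eqref{eq:hjb}, its mean is
$-\frac d{dt}\EE[\alpha_jS_t(X_t)]$. So $\cL$ telescopes, and \eqref{eq:root}
gives
\[
\begin{split}
\cL&=\langle G,w\mu_0\rangle+\beta_{-1}\KL(w\mu_0\|\mu_0)-\alpha_{-1}\cD\\
&=R^{\mu_0}_{-\beta_{-1}}(G)-\alpha_{-1}\cD\le0 .
\end{split}
\]

By the minimax theorem~\cite{fan}, a single mixed plan has $\cL\le\eta$ for all
$y$. Put mass $\delta$ on each of the indices $-1$ and $m$. Put the remaining
mass on an index attaining $\ell^*$ (the index $-1$ if $\ell^*=0$). Maximise over
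the $A_j$ and $\phi$. Using $e_m\ge0$ and \eqref{eq:Um}, we obtain
\[
(1-2\delta)(e_m+\ell^*)+\max_{\phi\in\Phi}\langle\phi,\rho_m-\nu\rangle
\le I(\nu)+2\eta .
\]
Both terms on the left are nonnegative, so \eqref{eq:Phi} and \eqref{eq:delta}
give \eqref{eq:plan}.

\emph{Step 3: a fallback control.}
Let
\[
\tilde U_j(z)=\max_{A\in\cA_j}\bigl\{\langle A,z\rangle
-\tfrac14\sqrt h\,\|A\|^2\bigr\},
\]
so that $|\tilde U_j-U_j|\le C\sqrt h$. Let $A=(a,g)$ be the maximiser in
$\tilde U_{j+1}(Z_j)$; it depends continuously on $Z_j$. On $[t_j,t_{j+1}]$ the
\emph{fallback} gives every particle the feedback
$-\nabla\sS^a_{t,t_{j+1}}(g/a)$. By strong concavity,
\[
\tilde U_{j+1}(Z_{j+1})\le\langle A,Z_{j+1}\rangle-\frac{\sqrt h}4\|A\|^2
+\frac{\|Z_{j+1}-Z_j\|^2}{\sqrt h}.
\]
By \eqref{eq:ito}, $e^{n\langle A,Z_{j+1}\rangle}$ equals
$e^{n\langle T_jA,Z_j\rangle}$ times a Girsanov density that adds a bounded drift
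to each particle. Since $T_jA\in\cA_j$ and $\|T_jA-A\|\le Ch$,
\[
\langle T_jA,Z_j\rangle-\tfrac14\sqrt h\,\|A\|^2\le\tilde U_j(Z_j)+Ch^{3/2}.
\]
Lemma~\ref{lem:inc}, applied under the tilted law, therefore yields
\[
\EE\bigl[e^{n\tilde U_{j+1}(Z_{j+1})}\,\big|\,\cF_{t_j}\bigr]
\le2e^{n(\tilde U_j(Z_j)+Ch^{3/2})}.
\]
Iteration loses at most a factor $2^me^{Cn\sqrt h}$. So for small $h$, and then
large $n$, the fallback started at any $t_j$ satisfies
\begin{equation}
\label{eq:fallback}
\EE\bigl[e^{nU_m(Z_m)}\,\big|\,\cF_{t_j}\bigr]\le e^{n(U_j(Z_j)+\eta)}.
\end{equation}

We also have
\[
\begin{split}
U_{j+1}(Z_{j+1})&\le U_j(Z_j)+Ch+C\|Z_{j+1}-Z_j\|\\
&\le U_j(Z_j)+C\sqrt h+\|Z_{j+1}-Z_j\|^2/\sqrt h,
\end{split}
\]
because $T_j$ fixes $a$ and moves $g$ by at most $Ch$. Hence, for small $h$ and
large $n$, one step of \emph{any} control with $|u^i|\le M$ satisfies
\begin{equation}
\label{eq:onestep}
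\EE\bigl[e^{nU_{j+1}(Z_{j+1})}\,\big|\,\cF_{t_j}\bigr]\le e^{n(U_j(Z_j)+\eta)}.
\end{equation}
We now fix such an $h$, and then one mixed plan for each $\nu\in\cN$.

\emph{Step 4: assembly.}
Fix $\nu$. Assign the particles to the components of its mixed plan, in
proportions tending to the weights. Let $\PP$ be the law under the controls $u$.
Let $\tilde\PP$ be the law with the tilts $w,v$ added, and put
$\Lambda_j=\frac1n\log(d\tilde\PP/d\PP)|_{\cF_{t_j}}$. Define $O_j$ as the event
that, for all $l\le j$,
\[
U_l(Z_l)\le U_l(z_l)+\eta\qquad\text{and}\qquad|\Lambda_l-e_l|\le\eta .
\]
Under $\tilde\PP$ the particles are independent, so $Z_l\to z_l$ and
$\Lambda_l\to e_l$ in probability. Changing measure gives, for large $n$,
\begin{align}
\PP(O_j)&\le e^{-n(e_j-\eta)},\label{eq:Oj}\\
\PP\bigl(O_m,\ W_2(L(X_1),\nu)<\tfrac\eps2\bigr)
&\ge\tfrac12e^{-n(e_m+\eta)}.\label{eq:Om}
\end{align}

An \emph{attempt at $\nu$} follows the plan until the first $t_j$ at which $O_j$
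fails, and uses the fallback from then on. The switch does not affect
\eqref{eq:Oj} or \eqref{eq:Om}. Split $\EE e^{nU_m(Z_m)}$ according to the time
of failure. The event $O_0^c$ contributes at most $e^{2n\eta}$, by
\eqref{eq:fallback} and \eqref{eq:U0}. By \eqref{eq:fallback},
\eqref{eq:onestep} and \eqref{eq:Oj}, the event $O_j\setminus O_{j+1}$
contributes at most
\[
e^{2n\eta}\,\EE\bigl[1_{O_j}e^{nU_j(Z_j)}\bigr]\le e^{n(\ell^*+4\eta)}.
\]
The event $O_m$ contributes at most $e^{n(\ell^*+2\eta)}$. So an attempt has
$\EE e^{nU_m(Z_m)}\le e^{n(\ell^*+5\eta)}$ for large $n$.

The final control is randomised at time $0$. It makes the attempt at $\nu$ with
probability $e^{-n\ell^*}/|\cN|$, where $\ell^*=\ell^*(\nu)$. With the remaining
probability it uses the fallback throughout. Then
$\EE e^{nU_m(Z_m)}\le e^{6n\eta}$. By \eqref{eq:Um},
\[
\EE e^{\theta K_1}\le e^{n(\theta\cD+6\eta)},\qquad
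\EE e^{n\Gamma(L(X_1))}\le e^{7n\eta}.
\]
By \eqref{eq:Om} and \eqref{eq:plan}, $L(X_1)$ lies within $\eps/2$ of each
$\nu\in\cN$ with probability at least $e^{-n(I(\nu)+5\eta)}$.
Lemma~\ref{lem:test} completes the proof.
\end{proof}

\subsection{Exact matching costs no more}
\label{sec:round}

From here on, constants depend only on the data and $\theta$, unless another
dependence is indicated.

\begin{lemma}[Almost sure coupling]
\label{lem:couple}
For $\eps\in(0,1)$ there is $\eta>0$ such that, for every $n$, any two
exchangeable $(\eps,\eta)$-matched configurations $X,Y$ can be coupled with
$|X-Y|\le(4+\sqrt d)\,\eps\sqrt n$ almost surely.
\end{lemma}

\begin{proof}
Let $P_X,P_Y$ be the laws of $L(X),L(Y)$. Choose $\eta>0$ with
$2\eta\le\eps^2I(\nu)$ whenever $W_2(\nu,\mu_1)\ge\eps$.

Suppose that $B$ has distance at least $2\eps$ from $\mu_1$. Replacing $\nu$ by
$(1-\eps^2)\nu+\eps^2\mu_1$ moves it by at most $\sqrt d\,\eps$. By convexity of
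$I$,
\[
I\bigl(B^{(1+\sqrt d)\eps}\bigr)\le(1-\eps^2)I(B^\eps)\le I(B^\eps)-2\eta .
\]
The two matching bounds then give
\begin{equation}
\label{eq:hall}
P_X(B)\le P_Y\bigl(B^{(2+\sqrt d)\eps}\bigr),
\end{equation}
and the same with $X$ and $Y$ exchanged.

Put $\eps'=(4+\sqrt d)\eps$. If instead $B$ has distance below $2\eps$ from
$\mu_1$, then the complement $B'$ of $B^{\eps'}$ has distance at least $2\eps$
from $\mu_1$. The exchanged form of \eqref{eq:hall} gives $P_Y(B')\le P_X(B^c)$.
So $P_X(B)\le P_Y(B^{\eps'})$ for every closed $B$. By Strassen's
theorem~\cite{strassen}, the two empirical measures can be coupled within
distance $\eps'$ almost surely.

Given $X$, draw the second empirical measure from this coupling conditionally on
$L(X)$. Label its atoms by a uniformly chosen labelling closest to $X$. The
result lies within $\eps'\sqrt n$ of $X$. It is exchangeable and its empirical
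measure has law $P_Y$, so it has the law of $Y$.
\end{proof}

Removing this displacement takes time, and none is left at $t=1$. We gain the
time by letting a simulated system run slightly ahead of the real one.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It remains to show that $\bar\cJ_\theta\le\cD$. Fix a small $\tau>0$. Take
$\eta\le\tau$ so small that Lemma~\ref{lem:couple} applies to $(2\tau,2\eta)$.
For large $n$, let $(\tilde X,\tilde u,\tilde W,\tilde K)$ be the system given by
Proposition~\ref{prop:approx} with $\eps=\tau$.

\emph{Step 1: truncation.}
If the kinetic cost reaches $n\tau^{-1/4}$, switch to the bounded feedback
$-\nabla\sS^\theta_{t,1}0$. By \eqref{eq:ito}, this does not increase
$\EE e^{\theta\tilde K_1}$. The switch has probability at most
$e^{-n(\theta\tau^{-1/4}-\theta\cD-\eta)}$. For small $\tau$, \eqref{eq:logeps}
shows that this is at most $\frac12e^{-n(I(B^\tau)+\eta)}$ for every nonempty
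$B$. Apply the upper matching bound to $B$ and the lower one to $B^\tau$. It
follows that the modified $\tilde X_1$ is $(2\tau,2\eta)$-matched for large $n$.
We now have
\begin{equation}
\label{eq:trunc}
\int_0^1|\tilde u_t|^2dt\le Cn\tau^{-1/4}.
\end{equation}
A uniformly random relabelling at time $0$ makes $\tilde X_1$ exchangeable.

\emph{Step 2: correction on $[1,1+\tau]$.}
By Lemma~\ref{lem:couple}, we can use independent randomness to draw
$Y_1=\tilde X_1+\Delta'\sim\mu_1^{\otimes n}$ with $|\Delta'|\le C\tau\sqrt n$.
Continue with $dY^i=\frac12\nabla\log\mu_1(Y^i)\,dt+d\tilde W^i$, which preserves
$\mu_1^{\otimes n}$. Set
\[
\tilde X_t=Y_t-\frac{1+\tau-t}{\tau}\,\Delta'\qquad(1\le t\le1+\tau).
\]
On this interval the drift of $\tilde X$ has norm at most $C\sqrt n$, and
$\tilde X_{1+\tau}\sim\mu_1^{\otimes n}$ exactly.

\emph{Step 3: the real system.}
Let $\Delta\in\RR^{nd}$ be a shortest vector with
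$\tilde X_\tau=\tilde X_0+\Delta$. For $t\in[0,1]$ define
\[
X_t=\tilde X_{t+\tau}-(1-t)\Delta,\qquad W_t=\tilde W_{t+\tau}-\tilde W_\tau,
\]
with the filtration $\cF_t=\tilde\cF_{t+\tau}$. Then $W$ is a Brownian motion and
$\Delta$ is $\cF_0$-measurable. The control is thus nonanticipative: the noise
$\tilde W$ on $[0,\tau]$ is the controller's own randomness. Moreover
$X_0\sim\mu_0^{\otimes n}$ and $X_1\sim\mu_1^{\otimes n}$.

For $t<1-\tau$ the control is
\[
u_t=\tilde u_{t+\tau}+\Delta+f_{t+\tau}(\tilde X_{t+\tau})-f_t(X_t),
\]
so $|u_t-\tilde u_{t+\tau}|\le C(|\Delta|+\tau\sqrt n)$. On the torus,
$|\Delta|\le\sqrt{dn}$. Hence $|u_t|\le C\sqrt n$ for $t>1-\tau$, and
$K_1\le Cn\tau^{-1/4}$ always.

By \eqref{eq:trunc}, $|\Delta|\le|\tilde W_\tau|+C\tau^{3/8}\sqrt n$. On the
event $|\tilde W_\tau|\le\tau^{1/4}\sqrt n$, the Cauchy--Schwarz inequality and
the Lipschitz bound on $V$ give $K_1\le\tilde K_1+Cn\tau^{1/8}$. The
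complementary event has probability at most $2^{nd/2}e^{-n/(4\sqrt\tau)}$, so for
small $\tau$ it contributes at most $1$ to $\EE e^{\theta K_1}$. Therefore
\[
\EE e^{\theta K_1}\le e^{n(\theta\cD+C\tau^{1/8})}+1 .
\]
Let $n\to\infty$ and then $\tau\downarrow0$.
\end{proof}

\section{Small risk: a closed form}
\label{sec:small}

Under the one-particle classical bridge, define the standard deviations
\[
\sigma_0:=\sd\bigl(K_1+\lambda_0(X_1)\bigr),\qquad
\sigma_1:=\sd\bigl(\lambda_0(X_1)\bigr).
\]

\begin{theorem}[First-order term]
\label{thm:small}
Under the assumptions of Section~\ref{sec:prelim}, as $\theta\downarrow0$,
\[
\bar\cJ_\theta=J_0+\tfrac\theta2(\sigma_0-\sigma_1)^2+o(\theta).
\]
The supremum over one-edge trees has the same expansion.
\end{theorem}

\begin{proof}
Write $S_t=\sS^0_{t,1}\lambda_0$. Constants in this proof do not depend on
$\theta$. By \eqref{eq:ito},
$J_0=\langle S_0,\mu_0\rangle-\langle\lambda_0,\mu_1\rangle$ and
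$\sigma_0^2=\Var_{\mu_0}S_0+\EE\int_0^1|\nabla S_t(X_t)|^2dt$.

\emph{Step 1: lower bound.}
Fix $p<1$ with $p\ne0$, and put $s=p\theta$. Differentiating \eqref{eq:hjb} in
$s$ at $0$ gives
$\partial_s\sS^s_{0,1}\lambda_0(x)=\frac12\EE_x\int_0^1|\nabla S_t|^2dt$. Hence
\begin{align*}
R^{\mu_0}_{1/s}(\sS^s_{0,1}\lambda_0)
&=\langle S_0,\mu_0\rangle+\tfrac{p\theta}2\sigma_0^2+O(\theta^2),\\
R^{\mu_1}_{1/s-1/\theta}(\lambda_0)
&=\langle\lambda_0,\mu_1\rangle+\tfrac{p\theta}{2(1-p)}\sigma_1^2+O(\theta^2).
\end{align*}
The difference is the value of a one-edge certificate, and
\[
\sup_{p<1}\Bigl\{p\sigma_0^2-\frac p{1-p}\sigma_1^2\Bigr\}=(\sigma_0-\sigma_1)^2 .
\]

\emph{Step 2: aligning two fluctuations.}
Fix a small $\tau>0$. Run independent classical bridges until $t^*=1-\tau$, and
let $\rho$ be their smooth positive marginal at that time. Let $\xi^i$ be the
cost of particle $i$ so far plus $S_{t^*}(X^i_{t^*})$. For
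$Y\sim\rho^{\otimes n}$, let $\zeta^i=S_{t^*}(Y^i)$. Then
$\sigma_\tau:=\sd\xi^1-\sd\zeta^1$ tends to $\sigma_0-\sigma_1$ as
$\tau\downarrow0$.

Let $\Sigma$ be a standardised sum of $n$ bounded i.i.d.\ variables, and let $G$
be the standard normal variable quantile-coupled to it. The
Koml\'os--Major--Tusn\'ady inequality states that
$|\Sigma-G|\le C(1+\Sigma^2)/\sqrt n$ when
$|\Sigma|\le c\sqrt n$~\cite{kmt,mason}. Hoeffding's inequality gives
$|\Sigma|\le C(1+|G|)$. Together these give $|\Sigma-G|\le C(1+G^2)/\sqrt n$
without restriction. Let $G$ and $G'$ be such normal variables for $\sum\xi^i$ and
$\sum\zeta^i$. (If a sum is constant, take an independent normal variable.)

We next record a transport estimate. Any law with density at most $1/\pi$ with
respect to $\rho^{\otimes n}$ can be coupled to $\rho^{\otimes n}$ so that
\begin{equation}
\label{eq:transport}
\EE e^{c\,\mathrm{dist}^2}\le\pi^{-1/2},\qquad c=c(\rho)>0 .
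\end{equation}
Indeed, $\rho$ is a diffeomorphic image of Lebesgue measure~\cite{moser}, and so
a Lipschitz image of a standard Gaussian. It therefore suffices to treat the
Gaussian. F\"ollmer's drift $b$ realises the given law as that of
$B_1+\int_0^1b\,dt$, where $B$ is a Brownian motion and
$\int b\cdot dB+\frac12\int|b|^2\le\log(1/\pi)$~\cite{lehec}. Consequently
\[
1\ge\EE e^{-\frac12\int b\cdot dB-\frac18\int|b|^2}
\ge\pi^{1/2}\,\EE e^{\frac18\int|b|^2},
\]
which proves \eqref{eq:transport}.

Cut $\RR$ into intervals of length $n^{-1/2}$, with Gaussian masses $\pi_l$. We
make $G$ and $G'$ fall in the same interval. Given that it is the $l$th one, the
laws of $X_{t^*}$ and $Y$ both have density at most $1/\pi_l$. Couple each to a
common sample of $\rho^{\otimes n}$ by \eqref{eq:transport}. This lets the
controller draw $Y=X_{t^*}+\Delta\sim\rho^{\otimes n}$ at time $t^*$ with
\begin{equation}
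\label{eq:align}
|G-G'|\le n^{-1/2},\quad
\EE e^{c|\Delta|^2/4}\le\sum_l\pi_l^{1/2}\le Cn^{1/4}.
\end{equation}

\emph{Step 3: the control.}
Let $Y_t$ start from $Y$ at time $t^*$ and follow the classical feedback with the
noise $W$. Let $K^Y$ be its cost on $[t^*,1]$. Set
$X_t=Y_t-\frac{1-t}\tau\Delta$. Then $X_1=Y_1\sim\mu_1^{\otimes n}$, and
$|u+\nabla S^\oplus(X)|\le C|\Delta|/\tau$. Apply \eqref{eq:ito} with $s=0$ to
$X$ and to $Y$, and subtract:
\[
K_1\le\sum_i(\xi^i-\zeta^i)+K^Y+N+C|\Delta|^2/\tau .
\]
Here $N$ is a stochastic integral over $[t^*,1]$ with quadratic variation at most
$C|\Delta|^2$. The first two terms have total mean $nJ_0$. By Step~2,
\[
K_1\le nJ_0+\sqrt n\,\sigma_\tau G+(K^Y-\EE K^Y)+\mathcal R,
\]
where $\mathcal R=N+C_\tau(1+G^2+|\Delta|^2)$. By \eqref{eq:align},
$\EE e^{c_\tau\mathcal R}\le C_\tau n^{1/4}$ for some $c_\tau>0$.

Apply \eqref{eq:holder} to the three random terms, with tolerances
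$(1-2\tau)/\theta$, $\tau/\theta$ and $\tau/\theta$. The variable $K^Y$ is a sum
of $n$ i.i.d.\ terms bounded by $C\tau$, so Hoeffding's lemma applies to it. For
$\theta\le\tau c_\tau$ the last term contributes $O(\log n)$. Thus
\[
\bar\cJ_\theta\le J_0+\frac{\theta\sigma_\tau^2}{2(1-2\tau)}+C\tau\theta .
\]
Subtract $J_0$, divide by $\theta$, and let $\theta\downarrow0$ and then
$\tau\downarrow0$.
\end{proof}

\begin{remark}[The gain from coordination]
Independent classical bridges have risk
$J_0+\frac\theta2\Var K_1+O(\theta^2)$ per particle. The same first-order term is
found in~\cite{behjoo} for the one-particle hard value, while the fixed-point
value has $\sigma_0^2$ in place of $\Var K_1$. Now
$\Var K_1=\sigma_0^2+\sigma_1^2-2\varrho\,\sigma_0\sigma_1$, where $\varrho$ is the
correlation of $K_1+\lambda_0(X_1)$ with $\lambda_0(X_1)$. Coordination replaces
$\varrho$ by $1$.
\end{remark}

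\section{What a single edge gives}
\label{sec:edge}

Let $\theta\in(0,1)$, and consider one edge of tolerance $1/s$, where $s<\theta$
and $s\ne0$. Let $P$ be the Feynman--Kac operator of the uncontrolled diffusion
on $[0,1]$ with potential $(1-s)V$. Its adjoint $P^*$ maps positive measures to
smooth positive densities. Put
\[
q=q(s):=\frac{(1-s)(\theta-s)}{\theta-s+s^2}.
\]
The iteration below is of the type used in~\cite{boyd,chizat}. Its kernel stays
fixed, unlike that of the fixed-point system of~\cite{behjoo}.

\begin{proposition}[A Sinkhorn-type iteration]
\label{prop:sinkhorn}
On positive continuous functions, the map
\[
\psi\longmapsto
\Bigl(\frac{\mu_1}{P^*\bigl(\mu_0/(P\psi)^{1/(1-s)}\bigr)}\Bigr)^{q}
\]
contracts Hilbert's projective metric by the factor
$(\theta-s)/(\theta-s+s^2)<1$. If $\psi$ spans its fixed ray, then
$-\log\psi/(1-s)$ is, up to a constant, an optimal leaf potential for this edge.
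\end{proposition}

\begin{proof}
Positive linear maps do not expand the metric, and a power multiplies it by the
modulus of the exponent. This gives the factor $q/(1-s)$.

Write $\|g\|_{p,\mu}=\langle g^p,\mu\rangle^{1/p}$ and $\psi=e^{-(1-s)\lambda}$.
After normalising the leaf, the value of the edge is
\begin{equation}
\label{eq:edge}
\frac1{1-s}\log\frac{\|\psi\|_{p_1,\mu_1}}{\|P\psi\|_{p_0,\mu_0}},
\quad p_0=\frac{-s}{1-s},\quad p_1=1-\frac1q .
\end{equation}
Its stationarity condition is the fixed-ray equation. Set $\phi=\psi^{p_1}$ and
normalise $\langle\phi,\mu_1\rangle=1$. Then $\|P\psi\|_{p_0,\mu_0}^{p_1}$ is an
iterated power mean of $\phi$, with exponents $1/p_1$ and $p_0/p_1=1-s/\theta$.
For $s>0$ both exponents are below $1$, so this mean is concave, and
\eqref{eq:edge} increases with it. For $s<0$ both exceed $1$, so it is convex,
and \eqref{eq:edge} decreases with it. In both cases a stationary point is
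optimal.
\end{proof}

If $\mu_0$ is a point mass and $V=0$, the fixed ray is $(\mu_1/P^*\mu_0)^q$. The
best value of the edge is then
\begin{equation}
\label{eq:renyi}
\frac{D_{q(s)}(\mu_1\|P^*\mu_0)}{1-s},
\end{equation}
where $D_q(\mu\|\nu)=\frac1{q-1}\log\int(d\mu/d\nu)^q\,d\nu$ is the R\'enyi
divergence.

\begin{proposition}[Branching is necessary]
\label{prop:branch}
Let $\theta\in(0,1)$, $d=2$, $f=0$, $V=0$ and $\mu_0=\delta_0$. There is a smooth
positive $\mu_1$ for which a tree with two leaves has a value strictly above the
supremum over all one-edge trees.
\end{proposition}

\begin{proof}
Let $\omega$ be the law of Brownian motion on the circle at time $1$, let $\mu'$
be the uniform law, and put $J'=\KL(\mu'\|\omega)>0$. Take
$\mu_1=\mu'\otimes\mu''$ with $\mu''(dx)\propto F(Nx)\,\omega(dx)$. Here $F<e^a$
is a smooth positive density on the circle, and $N$ is a large integer. Then
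$D_q(\mu''\|\omega)\le a$ for all $q$.

\emph{Step 1: single edges.}
The divergence $D_{q(s)}(\mu'\|\omega)$ is bounded in $s$ and tends to $0$ as
$s\uparrow\theta$. Choose $c>0$ such that it is at most $(1-\theta)J'/2$ for
$s\ge\theta-c$. For $s<\theta-c$, the value \eqref{eq:renyi} is at most
$(C+a)/(1-\theta+c)$. Fix $a$ so large that this is at most $a/(1-\theta)$. An
edge with $s=\theta$ has value at most $0$. So every one-edge tree has value at
most
\[
\frac a{1-\theta}+\frac{J'}2 .
\]

\emph{Step 2: two leaves.}
Take $s\in(0,\theta)$ close to $\theta$, and $q=q(s)\in(0,1)$. Take $F$ close in
$L^1$ to $e^a1_{[0,e^{-a}]}$, and $p<1$ close to $1$. We can arrange that
\[
E:=\frac{D_q(F\mu'\|\mu')}{1-s}\quad\text{satisfies}\quad
pE>\frac a{1-\theta}-\frac{J'}4 .
\]
The first leaf has tolerance $1/s$ and potential $-\frac q{1-s}\log F(Nx_2)$. The
second has a large tolerance $r$ and potential $\lambda'(x_1)/(1-p)$, where
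$\lambda'=-\log(d\mu'/d\omega)$. Shift both by constants to get equality in (L).
Evolve them back to time $1-\tau$, merge them with weights $p$ and $1-p$, and
evolve the result to time $0$.

As $N\to\infty$, the heat semigroup averages $F^q(N\cdot)$. So the first potential
at time $1-\tau$ tends uniformly to the constant $E$. Next let $\tau\downarrow0$,
and then $r\to\infty$. The constant in the second leaf contributes
$-\langle\lambda',\mu'\rangle=J'$. The root risk parameter tends to $0$, and
$\sS^0_{0,1}\lambda'(0)=-\log\langle e^{-\lambda'},\omega\rangle=0$. The value of
the tree therefore tends to
\[
pE+J'>\frac a{1-\theta}+\frac{3J'}4 .
\]
Suitable finite $r$, $\tau$ and $N$ give the claim.
\end{proof}

In this example the first coordinate is steered throughout $[0,1]$, while the
fine structure of the second can be produced only at the end. The two tasks call
for different risk parameters, and a single edge has only one.

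\section{Conclusion}
\label{sec:conclusion}

For smooth data on a torus and nonanticipative controls, the many-particle hard
bridge value has an exact dual at every $\theta>0$. The dual keeps the multiplier
inside the exponential, so every edge is linearisable. For $\theta<1$, the single
KL projection is replaced by a supremum of KL problems on trees, and in general
the trees must branch. We have not determined whether Markov controls attain the
same limit, whether one edge is exact for all sufficiently small $\theta$, or how
fast $\cJ^n_\theta/n$ converges. The extension to $\RR^d$, where tails can make the
risk infinite, is also open.

\end{document}
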